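\documentclass[a4paper]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\DeclareMathOperator{\val}{val}
\def\eint#1#2{[\![#1,#2]\!]}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title[Deciding invariance of Pisot-definable sets]{Deciding invariance of Pisot-definable sets:\\ a short self-contained proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Duch\^ene, Parreau and Rigo showed that one can decide whether a subset of $\mathbb{N}^n$ that contains $\mathbf{0}$ and is first-order definable in a Pisot numeration system is the set of $\mathcal{P}$-positions of an invariant take-away game. Their argument quotes the decidability of the first-order theory of the numeration system. We give a short proof that needs only the basic closure properties of regular languages. All the arithmetic is done by one explicit automaton, which runs Horner's rule on a bounded window and keeps only the sign after an overflow.
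\end{abstract}

\maketitle

\section{Introduction}

Fix an integer $n\ge 1$. In a take-away game on $n$ piles of tokens, a \emph{position} is an element of $\mathbb{N}^n$ and a \emph{move} is a non-zero element of $\mathbb{N}^n$, to be subtracted from the position. Two players move in turn, and a player who cannot move loses. Tuples are compared componentwise, and $\eint{k}{\ell}$ stands for the set of integers from $k$ to $\ell$.

\begin{definition}
Let $I\subseteq\mathbb{N}^n\setminus\{\mathbf{0}\}$. In the \emph{invariant game} $G_I$, the \emph{options} of a position $\mathbf{x}$ are the positions $\mathbf{x}-\mathbf{m}$ with $\mathbf{m}\in I$ and $\mathbf{m}\le\mathbf{x}$.
\end{definition}

Nim on two piles is obtained with the moves $(i,0)$ and $(0,i)$ for $i\ge1$. Adding the moves $(i,i)$ gives Wythoff's game.

\begin{definition}
A \emph{$\mathcal{P}$-position} is a position from which the second player can force a win. A set $P\subseteq\mathbb{N}^n$ is \emph{$1$-invariant} if it is the set of $\mathcal{P}$-positions of some game $G_I$.
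\end{definition}

Invariant games go back to Duch\^ene and Rigo \cite{DR}. Larsson, Hegarty and Fraenkel \cite{LHF} proved that the sets arising from pairs of complementary homogeneous Beatty sequences are $1$-invariant. Duch\^ene, Parreau and Rigo \cite{DPR} then proved that $1$-invariance is decidable for sets that contain $\mathbf{0}$ and are definable in $\langle\mathbb{N},+,V_U\rangle$, where $U$ is a Pisot numeration system. The terminology is recalled in Section~\ref{sec:logic}. This paper gives a simpler proof of their theorem, for every $n$ and every such $U$ (Theorem~\ref{the:main}).

The proof in \cite{DPR} expresses invariance by a sentence and then quotes the decidability of the first-order theory of $\langle\mathbb{N},+,V_U\rangle$. The difficulty lies in the quoted result. It cannot be bypassed, because the theorem on games implies it (Proposition~\ref{pro:converse}). So the argument to be simplified is the whole one, with the proof of the quoted result included.

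That proof follows B\"uchi's method \cite{Buc,BHMV}, which requires an automaton for the greedy expansions and an automaton for addition. For Pisot systems, these come from the work on normalization by Frougny and Solomyak \cite{FS} and by Bruy\`ere and Hansel \cite{BH}; see also \cite[Chapter~7]{Lot}. The most compact treatment of the arithmetic step that we know is due to Carton, Couvreur, Delacourt and Ollinger \cite[Theorem~2]{CCDO}, who adapt the estimates of \cite{BH}. They attach a vector of shifted values to each word and approximate these values in a real base. They then bound the vectors from which zero can still be reached, and trim an infinite automaton. This yields a test for equality, in a setting where an automaton for the valid expansions is given beforehand.

We compute the \emph{sign} of a word instead, and we store the values of its last few prefixes. One identity between power series shows both that these values can be updated locally and that a large value never changes sign again. The resulting automaton is finite by its very definition. Addition and greediness are both expressed by linear inequalities, so this automaton handles both. There is no real-base expansion, no normalization, no trimming, and no separate study of the greedy language. The version of the theorem in which $P$ is given by an automaton comes from the same argument, without the translation of automata into formulae used in \cite{DPR}.

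Several ingredients are borrowed. The criterion of Section~\ref{sec:inv} is that of \cite{DPR}, and the induction on formulae is B\"uchi's. The summability of the powers of the small conjugates is the classical use of the Pisot condition, and it underlies \cite{FS,BH,CCDO} as well. Merging all large values into two absorbing states is standard for linear inequalities in an integer base; see Wolper and Boigelot \cite{WB} and Klaedtke \cite{Kla}. Our contribution is the windowed form of that construction for Pisot systems, and its use as the only arithmetic input of the proof.

We take for granted only textbook facts on finite automata \cite{Sak}. Regular languages are effectively closed under Boolean operations, concatenation, and images and inverse images by letter-to-letter morphisms, and their emptiness is decidable.

Section~\ref{sec:inv} contains the criterion for invariance, and Section~\ref{sec:logic} fixes the definitions. The sign automaton is built in Section~\ref{sec:sign}. The theorem is proved in Section~\ref{sec:dec}, and Section~\ref{sec:app} draws two consequences.

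\section{Invariant sets of positions}\label{sec:inv}

Sums and differences of sets of tuples are taken elementwise.

\begin{lemma}\label{lem:game}
Let $P\subseteq\mathbb{N}^n$ contain $\mathbf{0}$, and put $M=\mathbb{N}^n\setminus(P-P)$. Then $P$ is $1$-invariant if and only if $P\cup(P+M)=\mathbb{N}^n$.
\end{lemma}

\begin{proof}
A position is a $\mathcal{P}$-position exactly when none of its options is one. By induction on the number of tokens, this property determines the $\mathcal{P}$-positions. Hence $P$ is the set of $\mathcal{P}$-positions of $G_I$ if and only if $P+I=\mathbb{N}^n\setminus P$. Now $P+I$ is disjoint from $P$ if and only if $I\subseteq M$. So if some $I$ works, then $P\cup(P+M)\supseteq P\cup(P+I)=\mathbb{N}^n$. Conversely, if $P\cup(P+M)=\mathbb{N}^n$, then the set $I=M$, which does not contain $\mathbf{0}$, works.
\end{proof}

\begin{example}\label{exa:small}
Take $n=1$. For $P=\{0\}$ we have $M=\mathbb{N}\setminus\{0\}$, so $P$ is $1$-invariant. For $P=\{0,2,3\}$ we have $1\notin M$. Hence $1\notin P\cup(P+M)$, and $P$ is not $1$-invariant.
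\end{example}

\section{Numeration systems and first-order formulae}\label{sec:logic}

\begin{definition}
A \emph{Pisot numeration system} is a strictly increasing sequence of integers $U=(U_i)_{i\ge0}$ such that $U_0=1$ and
$$U_i=a_1U_{i-1}+\cdots+a_kU_{i-k}\qquad(i\ge k),$$
where $X^k-a_1X^{k-1}-\cdots-a_k\in\mathbb{Z}[X]$ is the minimal polynomial of a Pisot number. Thus this polynomial has a real root $\alpha>1$, and its other roots $\alpha_2,\ldots,\alpha_k$ have modulus less than $1$.
\end{definition}

Such a system is fixed from now on. The \emph{value} of a word with integer digits is
$$\val(d_0d_1\cdots d_t)=d_0U_t+d_1U_{t-1}+\cdots+d_tU_0,$$
and the empty word has value $0$. A word with non-negative digits is \emph{greedy} if each of its suffixes $v$ satisfies $\val(v)<U_{|v|}$. Adding or deleting leading zeroes affects neither the value nor greediness.

Every $x\in\eint{0}{U_\ell-1}$ is the value of exactly one greedy word of length $\ell$. Indeed, for $\ell\ge1$, the first digit and the value of the remaining word must be the quotient and the remainder of $x$ by $U_{\ell-1}$, and one concludes by induction. If $x>0$ and this word ends with exactly $i$ zeroes, we put $V_U(x)=U_i$. We also put $V_U(0)=1$.

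A word $w$ whose letters are $n$-tuples consists of $n$ words of equal length, called its \emph{tracks}. We write $\val(w)$ for the tuple of their values. For $X\subseteq\mathbb{N}^n$, let
$$L(X)=\{w\mid \text{all tracks of $w$ are greedy and }\val(w)\in X\}.$$

\begin{definition}
A set $X\subseteq\mathbb{N}^n$ is \emph{$U$-definable} if it is defined by a first-order formula of the structure $\langle\mathbb{N},+,V_U\rangle$. It is \emph{$U$-recognizable} if $L(X)$ is regular. An \emph{automaton for $X$} is a finite automaton accepting $L(X)$.
\end{definition}

Forbidding leading letters $\mathbf{0}$ gives the same notion of recognizability, since the corresponding automata are easily converted into one another.

\section{The sign of a word}\label{sec:sign}

Put
$$u(z)=\sum_{i\ge0}U_iz^i,\qquad Q(z)=1-a_1z-\cdots-a_kz^k=(1-\alpha z)\prod_{j=2}^k(1-\alpha_jz).$$
The recurrence says that $N(z)=Q(z)u(z)$ is a polynomial $b_0+\cdots+b_{k-1}z^{k-1}$ with integer coefficients. We need one constant,
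$$E=\frac{|b_0|+\cdots+|b_{k-1}|}{(1-|\alpha_2|)\cdots(1-|\alpha_k|)},$$
where the denominator is $1$ if $k=1$. The numbers $\alpha$ and $E$ can be computed to any precision from the recurrence and its initial values.

\begin{lemma}\label{lem:prefix}
Let $c\ge1$ be an integer, let $d_0,d_1,\ldots\in\eint{-c}{c}$, and put $s_t=\val(d_0\cdots d_t)$. Set $d_t=s_t=0$ for $t<0$. Then, for all $t\ge0$,
\begin{gather}
s_t=a_1s_{t-1}+\cdots+a_ks_{t-k}+b_0d_t+\cdots+b_{k-1}d_{t-k+1},\label{eq:exact}\\
|s_t-\alpha s_{t-1}|\le cE.\label{eq:approx}
\end{gather}
\end{lemma}

\begin{proof}
Let $s(z)=\sum s_tz^t$ and $d(z)=\sum d_tz^t$. By the definition of the value, $s(z)=u(z)d(z)$. Therefore
$$Q(z)s(z)=N(z)d(z),$$
which is \eqref{eq:exact}. Dividing by the factors $1-\alpha_jz$ in $\mathbb{C}[[z]]$ gives
$$(1-\alpha z)s(z)=\Bigl(N(z)\prod_{j=2}^k(1+\alpha_jz+\alpha_j^2z^2+\cdots)\Bigr)\,d(z).$$
The moduli of the coefficients of the series in large parentheses add up to at most $E$. Since $|d_t|\le c$ for all $t$, we get \eqref{eq:approx}.
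\end{proof}

In an integer base, \eqref{eq:exact} is Horner's rule $s_t=\alpha s_{t-1}+d_t$. The automaton below applies this rule until an overflow occurs.

\begin{proposition}\label{pro:sign}
For every integer $c\ge1$, one can construct a finite automaton accepting
$$Z_c=\{w\in\eint{-c}{c}^*\mid\val(w)\ge0\}.$$
\end{proposition}

\begin{proof}
Choose an integer $R\ge cE/(\alpha-1)$. If $s_{t-1}>R$, then \eqref{eq:approx} gives $s_t>\alpha R-cE\ge R$. Likewise, $s_{t-1}<-R$ implies $s_t<-R$. So the first prefix whose value is outside $\eint{-R}{R}$, if there is one, has the same sign as the whole word.

The states are two absorbing states $\oplus$ and $\ominus$, together with the elements of $\eint{-R}{R}^k\times\eint{-c}{c}^k$. Such an element stores the last $k$ values and the last $k$ digits, and the initial state has all entries zero. On reading $d_t$, the automaton computes $s_t$ by \eqref{eq:exact}. It goes to $\oplus$ if $s_t>R$ and to $\ominus$ if $s_t<-R$. Otherwise it stores $s_t$ and $d_t$, and forgets the oldest value and the oldest digit. The final states are $\oplus$ and the states whose most recent value is non-negative.
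\end{proof}

Taking $d_0d_1d_2\cdots=100\cdots$ in \eqref{eq:approx} gives $U_{i+1}\le\alpha U_i+E\le(\alpha+E)U_i$. Fix an integer $B\ge\alpha+E$. Then every digit of a greedy word lies in $A=\eint{0}{B}$.

\begin{corollary}\label{cor:greedy}
One can construct a finite automaton accepting the greedy words.
\end{corollary}

\begin{proof}
Write $\bar1$ for the digit $-1$, so that $\val(\bar1v)=\val(v)-U_{|v|}$. The language $S=\{v\in A^*\mid\bar1v\in Z_B\}$ is regular: start the automaton for $Z_B$ in the state reached after $\bar1$. The set of greedy words is $A^*\setminus A^*S$.
\end{proof}

\begin{example}
For the Fibonacci system $1,2,3,5,\ldots$, we have $Q(z)=1-z-z^2$ and $N(z)=1+z$. Hence $s_t=s_{t-1}+s_{t-2}+d_t+d_{t-1}$. With $\tau$ the golden ratio, $E=2\tau^2$, and $R=9$ is suitable for $c=1$. The prefixes of $\bar111$ have values $-1,-1,0$. So this word is accepted, which shows that $11$ is not greedy.
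\end{example}

\section{Decision procedure}\label{sec:dec}

We now carry out B\"uchi's induction. It costs nothing to allow recognizable sets as atoms, and the graph of $V_U$ will be one of them.

\begin{proposition}\label{pro:fo}
Let $\varphi(x_1,\ldots,x_n)$, with $n\ge1$, be a first-order formula over $\mathbb{N}$ whose atoms are
\begin{itemize}
\item inequalities $\lambda_1y_1+\cdots+\lambda_ry_r\ge0$ with $\lambda_i\in\mathbb{Z}$, and
\item conditions $(y_1,\ldots,y_r)\in X$, where an automaton for $X$ is given,
\end{itemize}
the $y_i$ being variables. Then one can construct an automaton for the set defined by $\varphi$. The same holds for every formula of $\langle\mathbb{N},+,V_U\rangle$.
\end{proposition}

\begin{proof}
Write $L(\varphi)$ for the language to be accepted. Applying Corollary~\ref{cor:greedy} to each track gives an automaton for $\mathbb{N}^n$. We may assume that $\varphi$ is built with $\neg$, $\wedge$ and $\exists$, and we argue by induction, for all $n$ at once.

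\emph{Atoms.} For an inequality $\sum\lambda_ix_i\ge0$, replace each letter $(e_1,\ldots,e_n)\in A^n$ by the digit $\sum\lambda_ie_i$. A word of value $(x_1,\ldots,x_n)$ becomes a word of value $\sum\lambda_ix_i$, with digits in some $\eint{-c}{c}$. So $L(\varphi)$ is the intersection of $L(\mathbb{N}^n)$ with the inverse image of $Z_c$. For an atom $(x_{i_1},\ldots,x_{i_r})\in X$, do the same with the letter map $(e_1,\ldots,e_n)\mapsto(e_{i_1},\ldots,e_{i_r})$ and the language $L(X)$.

\emph{Connectives.} We have $L(\neg\psi)=L(\mathbb{N}^n)\setminus L(\psi)$ and $L(\psi\wedge\theta)=L(\psi)\cap L(\theta)$.

\emph{Quantifier.} Let $\varphi$ be $(\exists y)\,\psi(x_1,\ldots,x_n,y)$, and let $K$ be obtained from $L(\psi)$ by erasing the last track. Every $y$ is the value of a greedy word of any large enough length. Hence $w\in L(\varphi)$ if and only if $\mathbf{0}^jw\in K$ for some $j\ge0$. It therefore suffices to take an automaton accepting $K$ and to make initial every state reached from an initial state by a word of $\mathbf{0}^*$.

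Finally, consider a formula of $\langle\mathbb{N},+,V_U\rangle$. After naming its subterms by existentially quantified variables, its atoms have the forms $x=y$, $x+y=z$ and $V_U(x)=y$. Each of the first two is a conjunction of two inequalities. The language of the third is the intersection of $L(\mathbb{N}^2)$ with
$$(0,0)^*\,(0,1)\ \cup\ (A\times\{0\})^*\,\bigl((A\setminus\{0\})\times\{1\}\bigr)\,(0,0)^*,$$
where the two terms correspond to $x=0$ and $x>0$. So the first part applies.
\end{proof}

\begin{theorem}[Duch\^ene, Parreau and Rigo]\label{the:main}
Let $n\ge1$ and let $U$ be a Pisot numeration system, given by its recurrence and initial values. Let $P\subseteq\mathbb{N}^n$ contain $\mathbf{0}$ and be given either by a formula of $\langle\mathbb{N},+,V_U\rangle$ or by an automaton for $P$. From these data, one can decide whether $P$ is $1$-invariant.
\end{theorem}

\begin{proof}
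By Proposition~\ref{pro:fo}, we have an automaton for $P$ in both cases. The sets $M=\mathbb{N}^n\setminus(P-P)$ and $W=\mathbb{N}^n\setminus(P\cup(P+M))$ are defined by
\begin{align*}
\mathbf{m}\in M&\iff\neg(\exists\mathbf{p})(\exists\mathbf{q})\,(\mathbf{p}\in P\wedge\mathbf{q}\in P\wedge\mathbf{q}=\mathbf{p}+\mathbf{m}),\\
\mathbf{x}\in W&\iff\mathbf{x}\notin P\wedge\neg(\exists\mathbf{p})(\exists\mathbf{m})\,(\mathbf{p}\in P\wedge\mathbf{m}\in M\wedge\mathbf{x}=\mathbf{p}+\mathbf{m}).
\end{align*}
The same proposition yields an automaton for $M$, and then one for $W$. By Lemma~\ref{lem:game}, $P$ is $1$-invariant if and only if the latter accepts no word.
\end{proof}

\begin{remark}
When the answer is positive, the automaton for $M$ describes the moves of an invariant game whose set of $\mathcal{P}$-positions is $P$. When it is negative, any word of $L(W)$ gives a position outside $P$ from which every move into $P$ would also join two positions of $P$.
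\end{remark}

\section{Applications}\label{sec:app}

\subsection{Synchronized sequences}

A function $f:\mathbb{N}\to\mathbb{N}$ is \emph{$U$-synchronized} if its graph is $U$-recognizable. Sets of positions described by two such functions are considered in \cite{DPR}. Here is the symmetric version.

\begin{corollary}
Let $U$ be a Pisot numeration system, and let $f$ and $g$ be $U$-synchronized functions, given by automata for their graphs. One can decide whether
$$P=\{(0,0)\}\cup\{(f(i),g(i))\mid i\ge0\}\cup\{(g(i),f(i))\mid i\ge0\}$$
is $1$-invariant.
\end{corollary}

\begin{proof}
The set $P$ is defined by
$$-x-y\ge0\ \vee\ (\exists i)\bigl((f(i)=x\wedge g(i)=y)\vee(g(i)=x\wedge f(i)=y)\bigr).$$
Apply Proposition~\ref{pro:fo} and Theorem~\ref{the:main}.
\end{proof}

\subsection{The first-order theory}

We end by justifying the claim that any proof of Theorem~\ref{the:main} also proves the decidability result quoted in \cite{DPR}.

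\begin{proposition}\label{pro:converse}
Let $U$ be a Pisot numeration system. From a sentence $\sigma$ of $\langle\mathbb{N},+,V_U\rangle$, one can compute a formula defining a set $P_\sigma\subseteq\mathbb{N}$ that contains $0$ and is $1$-invariant if and only if $\sigma$ is true.
\end{proposition}

\begin{proof}
The constant $0$ is defined by $x+x=x$, and $1=V_U(0)$. So
$$x=0\ \vee\ \bigl(\neg\sigma\wedge(x=2\vee x=3)\bigr)$$
can be written as a formula of $\langle\mathbb{N},+,V_U\rangle$. It defines $\{0\}$ if $\sigma$ is true and $\{0,2,3\}$ otherwise. Example~\ref{exa:small} concludes the proof.
\end{proof}

\end{document}
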